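\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{An Exponential Lower Bound for Local Scoring of\\ Markov Networks with Two Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal pseudo-likelihood (MPL) scales to large non-chordal Markov networks because it evaluates an edge from the Markov blankets of its endpoints. In experiments it needs more data than the marginal likelihood when hubs are present. Here we show that, in the worst case, every local score has this weakness. We construct two planar ferromagnetic Ising networks on $d$ nodes, with couplings in $[1/5,2]$ and all degrees at most four except for two hubs of degree $m$ or $m+1$. Their graphs differ in one edge. If $2m(R+m)+2\le d\le 9^m/25$, any score that evaluates this edge from the variables within distance $R$ of it needs at least $9^m/(2d)$ observations to rank the graphs correctly with probability $3/4$ under both networks. On a class of two-hub networks containing the example, the marginal likelihood of the Ising family identifies the graph from a sample of size polynomial in $d$. On the same class the MPL needs $e^{O(m)}$ observations for each one-edge comparison. When also $d\le 3^m$, it is therefore optimal for this task among local scores, up to the constant in the exponent. Finally, if both positivity and faithfulness are dropped, no score of fixed radius is consistent for the sparsest graph, even when that graph is unique and has maximum degree four.
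\end{abstract}

\section{Introduction}
Score-based learning of a Markov network involves a very large number of comparisons between graphs that differ in one edge. For chordal graphs such a comparison is cheap, since the ratio of marginal likelihoods involves only the clique that contains the edge \citep{Dawid1993,Giudici1999}. For general graphs the partition function ties the ratio to the whole network.

\citet{Pensar2014} restored locality by integrating the pseudo-likelihood of \citet{Besag1975} against independent Dirichlet priors. They proved that the resulting marginal pseudo-likelihood (MPL) is consistent for positive and faithful distributions, and their search algorithms are built on its decomposition over Markov blankets. They also found that it uses data less efficiently than the marginal likelihood (ML), particularly in the presence of hubs, and attributed this to an over-specified dependence structure. Indeed, the MPL spends $2^m$ parameters on a binary node with $m$ neighbors. One might hope to remove the loss by using a better prior, a more economical model for each node, or somewhat larger neighborhoods.

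Here we prove that none of these changes can remove it in the worst case. We study ferromagnetic Ising networks with bounded couplings in which all but two nodes have degree at most four, and the two hubs have correlation at most $1/2$. On this class the ML of the Ising family recovers the graph from a sample of size polynomial in the number $d$ of variables. Every score that evaluates an edge from the variables within a fixed distance of it needs $e^{\Omega(\sqrt d)}$ observations, and a polynomial sample size requires a distance of order at least $d/\log d$. The lower bound places no restriction on how the score processes the nearby variables, or on the graph prior. Its exponential dependence on the hub degree is matched, for one-edge comparisons, by the unmodified MPL.

Section 2 introduces the networks and Section 3 the scores. Section 4 contains the construction, the three sample size bounds and a discussion of earlier work. In Section 5 we examine how far the consistency theorem extends to distributions with zeros. Section 6 concludes, and the proofs are collected in the appendices.

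\section{Markov networks}
Let $X=(X_1,\dots,X_d)$ have finitely many outcomes and let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,d\}$. The neighbors of $j$ form its Markov blanket $mb(j)$. A distribution is \emph{Markov} to $G$ if $X_A\perp X_B\mid X_S$ whenever $S$ separates $A$ from $B$. It is \emph{faithful} to $G$ if, in addition, no other such independence holds for disjoint $A,B,S$ with $A,B$ nonempty. A product of nonnegative factors on the cliques of $G$ is Markov to $G$ \citep{Lauritzen1996}. A dataset $\x$ consists of $n$ independent observations of $X$, and $\x_S$ denotes its columns in $S$. Logarithms are natural.

An \emph{Ising network} on $G$ has outcomes in $\{-1,1\}^d$ and distribution
\begin{equation}\label{eq:ising}
p_\theta(x)\propto\exp\Big(\sum_{\{i,j\}\in E}\theta_{ij}x_ix_j\Big).
\end{equation}
It is \emph{ferromagnetic} if the coupling $\theta_{ij}$ is positive on every edge. Such a distribution is strictly positive and totally positive of order two, which implies that it is faithful to $G$ \citep{Fallat2017}.

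\begin{definition}
For $d\ge4$ and $m\ge3$, the class $\HH(d,m)$ consists of the Ising networks on $d$ nodes that have all edge couplings in $[1/5,2]$ and contain two nodes $u,v$, called hubs, such that
\begin{enumerate}
\item $u$ and $v$ have degree at most $m+1$, and all other nodes have degree at most $4$;
\item $|\E X_uX_v|\le 1/2$.
\end{enumerate}
\end{definition}

The second condition prevents the hubs from being near copies of each other. Every member of the class satisfies the assumptions of the consistency theorem of \citet{Pensar2014}.

\section{Structure learning}
A \emph{score} is a real function $s(G;\x)$ of a graph and a dataset, and larger values are preferred. The generating graph is denoted by $G^*$. The hypothesis space contains all graphs on $V$.

\subsection{Two Bayesian scores}
As the ML of a graph we take
\begin{equation}\label{eq:ml}
p(\x\mid G)=6^{-|E|}\int_{[-3,3]^{E}}p_\theta(\x)\,d\theta,
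\end{equation}
the evidence for the family \eqref{eq:ising} under independent uniform priors on the couplings.

To define the MPL, let $r_j$ and $q_j$ be the numbers of outcomes of $X_j$ and $X_{mb(j)}$. Let $n_{ijl}$ count the observations in which these take their $i$th and $l$th outcomes, and put $n_{jl}=\sum_i n_{ijl}$. For an equivalent sample size $N>0$,
\begin{equation}\label{eq:mpl}
\hat p(\x\mid G)=\prod_{j=1}^d\prod_{l=1}^{q_j}
\frac{\Gamma(r_j\alpha_j)}{\Gamma(n_{jl}+r_j\alpha_j)}
\prod_{i=1}^{r_j}\frac{\Gamma(n_{ijl}+\alpha_j)}{\Gamma(\alpha_j)},
\qquad \alpha_j=\frac{N}{r_jq_j}.
\end{equation}
The default of \citet{Pensar2014} is $N=1$. Both scores are used with a uniform graph prior unless we say otherwise.

\subsection{Local scores}
\begin{definition}
Let $R\ge1$ be an integer. A score is \emph{$R$-local} if, for every graph $G$ and every non-edge $\{i,j\}$, the change
\[
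s(G+\{i,j\};\x)-s(G;\x)
\]
depends on $\x$ only through the columns of the nodes at distance at most $R$ from $\{i,j\}$ in $G$.
\end{definition}

The change may depend in any way on $n$, on the node labels and on the whole graph. Every score of the form
\[
s(G;\x)=\log p(G)+\sum_{j=1}^d s_j\big(mb(j);\x_j,\x_{mb(j)}\big)
\]
is $1$-local. This covers the log-MPL with any hyperparameters and any positive graph prior, the pseudo-likelihood criterion of \citet{Csiszar2006}, and scores that fit a separate logistic regression or decision tree at each node. If the $j$th term may use the subgraph and the data within distance $r$ of $j$, the score is $2r$-local. A local score may also be designed with full knowledge of the class from which the data come.

\begin{definition}
A score is \emph{reliable} on a class at sample size $n$ if, for every network $P$ in the class and every graph $G$ that differs from its graph $G^*$ in one edge,
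\[
P\{s(G^*;\x)>s(G;\x)\}\ge 3/4 .
\]
\end{definition}

This is a weak requirement. It must hold if $G^*$ is to be the unique maximizer with probability $3/4$, or even a strict local maximum for hill climbing.

\section{Networks with two hubs}
\subsection{Construction}\label{sec:con}
Put $L=R+m$. A \emph{block} consists of a square grid with $m$ rows and $L$ columns, together with a hub $u$ joined to all $m$ nodes of the first column. Let $c$ be the corner in row $1$ and column $L$. Let $\mu$ be the Ising network on the block with all couplings equal to $2$, and set
\[
\kappa=\E_\mu X_uX_c,\qquad \lambda=\kappa^2,\qquad t=\frac{2\lambda}{8-\lambda^2}.
\]
Take a second block with hub $v$, corner $c'$ and distribution $\mu'$. The graph $G_0$ consists of the two blocks and the edge $\{c,c'\}$, and $G_1=G_0+\{u,v\}$. Both graphs are planar, since the hub and the corner lie on the outer face of a block. The two networks are
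\begin{equation}\label{eq:pair}
\begin{aligned}
P_0(x)&\propto(\mu\otimes\mu')(x)\,\big(1+\tfrac12x_cx_{c'}\big),\\
P_1(x)&\propto(\mu\otimes\mu')(x)\,\big(1+\tfrac14x_cx_{c'}\big)\big(1+t\,x_ux_v\big).
\end{aligned}
\end{equation}
A factor $1+a\,x_ix_j$ is an Ising coupling of strength $\operatorname{artanh}a$. There are $2mL+2$ nodes, and isolated nodes can be added to reach any larger $d$.

The grid copies the value of the hub to the far corner with constant accuracy. On the way it forgets, up to an exponentially small error, everything else about the first $R$ columns. Seen from those columns, the edge between the corners therefore acts like an edge between the hubs. The value of $t$ makes the combined effect the same in both networks.

\subsection{Sample sizes}
Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $m\ge3$, $R\ge1$ and $2m(R+m)+2\le d\le 9^m/25$. The networks $P_0$ and $P_1$ belong to $\HH(d,m)$ and have graphs $G_0$ and $G_1$. Under these networks, the laws of the data columns within distance $R$ of $\{u,v\}$ differ in total variation by at most $\tau=(nd\,9^{-m}/2)^{1/2}$. Consequently, every $R$-local score satisfies
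\[
P_0\{s(G_0;\x)>s(G_1;\x)\}+P_1\{s(G_1;\x)>s(G_0;\x)\}\le1+\tau,
\]
and it can be reliable on $\HH(d,m)$ only if $n\ge 9^m/(2d)$.
\end{theorem}
\noindent The proof is in Appendix A.

\medskip
For instance, with $R=1$ and $m=15$ the networks have $482$ nodes and no Markov blanket larger than $16$, and the bound exceeds $10^{11}$ observations.

The disputed edge is not weak. Under $P_1$, the vector $(X_u,X_c,X_{c'},X_v)$ follows an Ising network on a four-cycle. Its couplings are bounded by an absolute constant because $\kappa\le\tanh4$, and $\theta_{uv}\ge1/5$. In contrast, $X_u\perp X_v\mid X_c,X_{c'}$ under every distribution that is Markov to $G_0$. A bounded number of observations of these four variables would thus settle the matter, but two of them lie far from the edge.

An edge penalty tuned with hindsight does not help either. Place $P_0$ and $P_1$ side by side as independent parts of one network. Suppose that the score changes for the two hub pairs are given by the same function of their respective nearby columns, as they are for the MPL. If both parts followed $P_0$, the changes would be independent and identically distributed. By Theorem~\ref{thm:lower}, the true edge therefore receives a strictly larger change than the false one with probability at most $1/2+\tau$.

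The next result shows that the ML has no such difficulty, whatever the degree of the hubs.

\begin{theorem}\label{thm:ml}
There is an absolute constant $C$ such that, for every network in $\HH(d,m)$ and every $n\ge d^C$, the true graph is the unique maximizer of the ML \eqref{eq:ml} over all graphs with probability at least $1-1/d$.
\end{theorem}
\noindent The proof is in Appendix B.

\medskip
Among local scores, the exponential order in Theorem~\ref{thm:lower} is already attained by the MPL.

\begin{theorem}\label{thm:mpl}
There is an absolute constant $C$ such that the MPL with $N=1$ is reliable on $\HH(d,m)$ at every sample size $n\ge e^{Cm}$.
\end{theorem}
\noindent The proof is in Appendix C.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item If $m\ge3$ and $2m(R+m)+2\le d\le3^m$, the least sample size at which some $R$-local score is reliable on $\HH(d,m)$ is $e^{\Theta(m)}$, and the MPL attains this order.
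\item For fixed $R$ and large $d$, an $R$-local score is reliable on $\HH(d,\lfloor\sqrt d/2\rfloor)$ only if $n\ge3^{\sqrt d}/(18d)$.
\item Fix $a\ge1$ and let $m=\lceil(a+2)\log_9d\rceil$. If an $R$-local score is reliable on $\HH(d,m)$ at some $n\le d^a$, then $R=\Omega(d/\log d)$ as $d\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two parts follow by substitution in Theorems~\ref{thm:lower} and~\ref{thm:mpl}. In the third part, $d\le9^m/25$ and $9^m/(2d)>d^a$ for large $d$. Theorem~\ref{thm:lower} then forces $2m(R+m)+2>d$.
\end{proof}

The radius in the third part is optimal up to the logarithm, because the log-ML is a sum over connected components and hence $(d-1)$-local.

\subsection{Related work}
The closest example we know is due to \citet{Bento2011}. There, many weak indirect paths imitate a single edge, so that tests on a few nearby variables need a sample size that grows with $d$. They also proved that several particular algorithms fail under long-range correlations. We use the same idea of imitation. In our construction it remains accurate to an exponentially small error after both Markov blankets, and everything else within distance $R$, have been observed.

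\citet{Koehler2023} related the efficiency of score matching and pseudo-likelihood to isoperimetry. In particular, they showed that score matching can be far less efficient than maximum likelihood when a sufficient statistic approximates the indicator of a sparse cut. The statistic $X_uX_v$ plays that role here. Their results concern specific estimators and do not rule out a better local procedure.

\citet{Santhanam2012} proved lower bounds that are exponential in the degree at fixed coupling strength. These hold for all methods, so they do not separate local scores from the ML. By Theorem~\ref{thm:ml}, no such bound holds on $\HH(d,m)$ when $d$ is polynomial in $m$. The general guarantees for node-wise learning, such as that of \citet{Klivans2017}, are exponential in the total coupling at a node and hence exponential in $m$ here. To our knowledge, no earlier result gives a superpolynomial separation between the ML and all scores that decompose over Markov blankets.

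The proof of Theorem~\ref{thm:lower} combines the contour argument of \citet{Peierls1936} with the exchange of two independent configurations used by \citet{Berg1993}. Theorems~\ref{thm:ml} and~\ref{thm:mpl} are quantitative versions of familiar expansions \citep{Schwarz1978,Barber2016,Pensar2014}.

\section{Networks with zeros}
In Section 4 a hub is nearly determined by its blanket. If zero probabilities are allowed, a node of small degree can be determined exactly. The lower bound then turns into a failure of consistency. We first consider faithful distributions, for which the MPL can fail but can still be repaired locally.

\begin{proposition}\label{prop:chain}
\leavevmode
\begin{enumerate}
\item Let $d\ge4$, let $T$ be uniform on $\{0,\dots,d\}$, and let $X_j$ be the indicator of $T\ge j$. This distribution is faithful to the path $1,\dots,d$. For every fixed $N>0$, the MPL is uniquely maximized by the complete graph eventually almost surely.
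\item For every fixed distribution that is faithful to a graph $G^*$, positive or not, and every fixed $N>0$, the $1$-local score $\log\hat p(\x\mid G)-\sqrt n\,|E|$ is uniquely maximized by $G^*$ eventually almost surely.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix D.

\medskip
The first part rests on a known property of the prior in \eqref{eq:mpl}, which can reward extra conditioning variables when the response is already determined \citep{Kayaalp2002,Suzuki2017}.

Without positivity and faithfulness, the pairwise, local and global Markov properties need not agree \citep{Lauritzen1996}. A natural target is then the graph with the fewest edges to which the distribution is Markov, provided that it is unique. We call it the \emph{sparsest graph}, in analogy with \citet{Raskutti2018}. For this target no local repair exists.

\begin{theorem}\label{thm:zeros}
For every $R\ge1$ there are distributions $Q_0,Q_1$ of $4R+3$ four-valued variables with the following properties. They have unique sparsest graphs $F_0,F_1$, which have maximum degree four and differ in one edge. For every $R$-local score and every $n$,
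\[
Q_0\{s(F_0;\x)>s(F_1;\x)\}+Q_1\{s(F_1;\x)>s(F_0;\x)\}\le1 .
\]
In contrast, the supremum of the log-likelihood over all clique factors, minus $\sqrt n\,|E|$, is uniquely maximized by $F_b$ eventually almost surely under $Q_b$, for $b=0,1$.
\end{theorem}
\noindent The proof is in Appendix D.

\section{Conclusions}
We have shown that a weakness of the MPL at hubs is shared by every score with the same locality. On the two-hub class, such scores need a sample size exponential in the hub degree, over the range of $d$ in Corollary~\ref{cor}, whereas the ML needs a polynomial one. For one-edge comparisons in this range, redesigning the local terms can improve only the constant in the exponent.

The results are worst-case statements, and better local models may well help on other networks. We have not optimized the constants in the upper bounds, and Theorem~\ref{thm:ml} says nothing about the cost of computing the ML. The lower bound does not cover methods that pass information across the graph, for example by sharing parameters between nodes \citep{Hofling2009}, by searching for distant separating sets, or by a data-dependent prescan. Some ingredient of this nonlocal kind is necessary to approach the sample efficiency of the ML.

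\appendix
\section*{Appendix A.}
This appendix establishes Theorem~\ref{thm:lower}. Put $\eta=mL\,9^{-m}$. The assumptions give
\[
\eta\le d\,9^{-m}/2\le1/50 .
\]
We first work in one block, and write $\mu^+$ for $\mu$ conditioned on $X_u=1$. By symmetry under a global sign change, $\kappa=\E_{\mu^+}X_c$.

A \emph{bond} is the set of edges between the two parts of a partition of the block into nonempty connected sets. The part containing $u$ is its outer side and the other part is its inner side. A nonempty connected set $W$ of grid nodes defines a bond $\gamma(W)$, whose outer side is the component of $u$ after $W$ is deleted. The inner side is connected, because every other remaining component is adjacent to $W$. Every edge of $\gamma(W)$ has its inner endpoint in $W$.

\begin{lemma}\label{lem:count}
At most $k3^{k-1}$ bonds of size $k$ contain a given edge, and there are at most $2mL\,3^{k-1}$ bonds of size $k$. A bond whose inner side meets $h$ columns has size at least $\min(h,m)$.
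\end{lemma}
\begin{proof}
The block is a connected plane graph whose bounded faces have three or four sides. The bonds of such a graph are the cycles of its dual \citep[Section 4.6]{Diestel2017}. A dual cycle visits the unbounded face at most once. Its edges can therefore be listed so that consecutive ones share a bounded face. Fix the direction in which the given edge is crossed. That edge has $k$ possible positions in the list, and each further edge can be chosen in at most three ways. This proves the first bound. The second follows by double counting, since the block has fewer than $2mL$ edges.

If the inner side contains a whole column, the bond cuts each of the $m$ edge-disjoint paths that lead from $u$ along the rows to that column. Otherwise it cuts a vertical edge in each of the $h$ columns.
\end{proof}

Since $6e^{-4}<1/9$, the lemma yields
\begin{equation}\label{eq:long}
\sum_{|\gamma|\ge m}(2e^{-4})^{|\gamma|}\le\frac{2mL}{3}\sum_{k\ge m}9^{-k}\le\eta .
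\end{equation}

\begin{lemma}\label{lem:minus}
Let $T$ be a set of inner endpoints of a bond $\gamma$, and let $k(T)$ be the number of edges of $\gamma$ that end in $T$. Condition $\mu^+$ on any configuration of the outer side in which all outer endpoints equal $1$. Then the probability that $X_i=-1$ for all $i\in T$ is at most $e^{-4k(T)}$.
\end{lemma}
\begin{proof}
The conditional law $\nu$ of the inner side is a ferromagnetic Ising model with an external field $2k(\{i\})$ at each inner endpoint $i$. Remove the fields on $T$ to obtain $\nu'$. Then
\[
\frac{\nu(X_T\equiv-1)}{\nu(X_T\equiv1)}=e^{-4k(T)}\,\frac{\nu'(X_T\equiv-1)}{\nu'(X_T\equiv1)} .
\]
Griffiths' first inequality states that every product of spins has nonnegative mean when all couplings and fields are nonnegative \citep{Kelly1968}. Hence
\[
\nu'(X_T\equiv1)-\nu'(X_T\equiv-1)=2^{1-|T|}\sum_{S\subseteq T,\ |S|\text{ odd}}\E_{\nu'}\prod_{i\in S}X_i\ge0 .
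\]
Thus $\nu(X_T\equiv-1)\le e^{-4k(T)}\nu(X_T\equiv1)\le e^{-4k(T)}$.
\end{proof}

Let $A$ be the set of nodes in the first $R$ columns, and let $f(x_A)=\E_{\mu^+}[X_c\mid X_A=x_A]$.

\begin{lemma}\label{lem:forget}
We have $\kappa\ge0.9$ and $\Var_{\mu^+}f(X_A)\le2\eta$.
\end{lemma}
\begin{proof}
If $X_c=-1$, let $W$ be the component of $c$ among the nodes with value $-1$. The bond $\gamma(W)$ has value $1$ at all outer endpoints and $-1$ at all inner endpoints. For a fixed bond of size $k$, this event has probability at most $e^{-4k}$ by Lemma~\ref{lem:minus}.

Bonds of size at least $m$ contribute at most $\eta$ by \eqref{eq:long}. If $k<m$, the inner side meets at most $k$ columns. It is connected and contains $c$, so it lies in the last $k$ columns, and the bond contains one of the last $k$ edges of row $1$. There are at most $k^23^{k-1}$ such bonds. Therefore
\[
\mu^+(X_c=-1)\le\eta+\sum_{k\ge1}k^23^{k-1}e^{-4k}
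=\eta+\frac{e^{-4}(1+3e^{-4})}{(1-3e^{-4})^3}<0.05 ,
\]
which gives $\kappa\ge0.9$.

For the variance, draw $\sigma$ and $\sigma'$ independently from $\mu^+$. Then
\begin{equation}\label{eq:rep}
\Var f=\Cov(f,X_c)=\tfrac12\,\E\big[(f(\sigma_A)-f(\sigma'_A))(\sigma_c-\sigma'_c)\big].
\end{equation}
Now let $W$ be the component of $c$ among the nodes at which $\sigma$ or $\sigma'$ equals $-1$, with $W=\varnothing$ if $\sigma_c=\sigma'_c=1$. Exchange $\sigma$ and $\sigma'$ on $W$. This map leaves $W$ unchanged and is an involution. It preserves probabilities, because every node outside $W$ and adjacent to it equals $1$ in both configurations. On the event $W\cap A=\varnothing$ it reverses the sign of the integrand in \eqref{eq:rep}. That event therefore contributes zero, and
\[
\Var f\le2\Pr(W\cap A\ne\varnothing).
\]

If $W$ meets $A$, it meets all the columns $R,\dots,L$, so $|\gamma(W)|\ge m$ by Lemma~\ref{lem:count}. The outer endpoints of $\gamma(W)$ equal $1$ in both configurations, and each inner endpoint equals $-1$ in at least one. Fix a bond $\gamma$ with set of inner endpoints $I$, and condition both configurations on its outer side. By Lemma~\ref{lem:minus}, the event just described has probability at most
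\[
\sum_{T\subseteq I}e^{-4k(T)}e^{-4k(I\setminus T)}\le(2e^{-4})^{|\gamma|}.
\]
Summing over bonds with \eqref{eq:long} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:forget} gives $\lambda\in[0.81,1]$ and hence $t\in[1/5,2/7]$. All couplings in \eqref{eq:pair} thus lie in $[1/5,2]$, and the degree conditions hold by construction. Each variable has mean zero under $\mu$, so the normalizing constants in \eqref{eq:pair} are $1$ and $Z=1+t\lambda/4$. The definition of $t$ is equivalent to
\begin{equation}\label{eq:match}
(\lambda/4+t)/Z=\lambda/2 .
\end{equation}
The two sides equal $\E X_uX_v$ under $P_1$ and $P_0$, respectively. Hence both networks belong to $\HH(d,m)$.

The set $B$ of nodes within distance $R$ of $\{u,v\}$ consists of the hubs and the first $R$ columns of each block. By sign symmetry,
\[
\E_\mu[X_c\mid X_u,X_A]=X_u\phi,\qquad \phi=f(X_uX_A).
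\]
Under $\mu$, the variable $\phi$ lies in $[-1,1]$ and has mean $\kappa$ and variance $\omega\le2\eta$. Let $\phi'$ be its counterpart in the second block, and put $g=\phi\phi'$ and $w=X_uX_v$. Under $\mu\otimes\mu'$ we have $\E g=\lambda$ and
\[
\Var g=(\kappa^2+\omega)^2-\kappa^4=\omega(2\kappa^2+\omega)\le2\omega .
\]
Relative to $\mu\otimes\mu'$, the marginals of $X_B$ under $P_0$ and $P_1$ have densities
\[
\pi_0=1+gw/2,\qquad \pi_1=(1+gw/4)(1+tw)/Z .
\]
These expressions agree at $g=\lambda$ by \eqref{eq:match}. Consequently,
\[
|\pi_0-\pi_1|=|g-\lambda|\,\Big|\frac12-\frac{1+tw}{4Z}\Big|\le\frac{|g-\lambda|}{2}.
\]
Since $\pi_0\ge1/2$, the Kullback--Leibler divergence between the marginals satisfies
\[
\KL(P_{1,B}\,\|\,P_{0,B})\le\E_{\mu\otimes\mu'}\frac{(\pi_1-\pi_0)^2}{\pi_0}\le\frac{\Var g}{2}\le2\eta .
\]
By additivity and Pinsker's inequality, the laws of $\x_B$ differ in total variation by at most $\sqrt{n\eta}\le\tau$.

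For an $R$-local score, the two events in the theorem are disjoint and determined by $\x_B$. Their probabilities therefore sum to at most $1+\tau$. Reliability requires $\tau\ge1/2$, that is, $n\ge9^m/(2d)$.
\end{proof}

\section*{Appendix B.}
This appendix establishes Theorem~\ref{thm:ml}. Fix a network in $\HH(d,m)$. Let $D=\binom d2$, let $\theta^*\in\mathbb R^D$ contain its couplings with zeros on non-edges, and let $\Sigma$ be the covariance matrix of $\Psi=(X_iX_j)_{i<j}$. Write
\[
\langle h,h'\rangle=h^\top\Sigma h',\qquad \|h\|^2=\langle h,h\rangle=\Var(h^\top\Psi),\qquad |h|_1=\sum_{i<j}|h_{ij}| .
\]

\begin{lemma}\label{lem:fisher}
For all $h\in\mathbb R^D$ we have $|h|_1\le M\|h\|$, where $M=6d^2/\delta$ and $\delta=\cosh^{-2}8$.
\end{lemma}
\begin{proof}
Let $i$ be a node other than a hub. Its conditional variance given all other variables is at least $\delta$. With $Y_i=\sum_{j\ne i}h_{ij}X_j$, conditioning on all variables but $X_i$ gives $\|h\|^2\ge\delta\,\E Y_i^2$. If $j\ne i$ is not a hub either, the same argument gives $\E Y_i^2\ge\delta h_{ij}^2$. Hence $|h_{ij}|\le\|h\|/\delta$.

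By the triangle inequality, $h_{iu}X_u+h_{iv}X_v$ has $L^2$ norm at most $d\|h\|/\delta$. Since $|\E X_uX_v|\le1/2$, this norm is at least $(|h_{iu}|+|h_{iv}|)/2$. The entries other than $h_{uv}$ therefore contribute at most $\frac52d^2\|h\|/\delta$ to $|h|_1$.

Finally, $X_uX_v$ has standard deviation at least $\sqrt3/2$. The triangle inequality gives
\[
\tfrac{\sqrt3}{2}|h_{uv}|\le\|h\|+\tfrac52d^2\|h\|/\delta\le3d^2\|h\|/\delta ,
\]
and the claim follows from $5/2+2\sqrt3<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
Throughout, $n\ge d^C$ with $C$ a sufficiently large absolute constant. By Lemma~\ref{lem:fisher}, all eigenvalues of $\Sigma$ are at least $M^{-2}$. Let $\bar\Psi$ be the sample mean and put
\[
z=\Sigma^{-1}(\bar\Psi-\E\Psi),\qquad \Lambda(h)=\log\E\, e^{h^\top(\Psi-\E\Psi)} .
\]
The log-likelihood ratio of $\theta^*+h$ to $\theta^*$ is the concave function $\ell(h)=n\langle h,z\rangle-n\Lambda(h)$.

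The second and third derivatives of $a\mapsto\Lambda(ah)$ are the variance and third central moment of $h^\top\Psi$ under a tilted law. The latter is at most $2|h|_1$ times the former in absolute value. Integrating this inequality gives
\begin{equation}\label{eq:quad}
\tfrac12e^{-2M\|h\|}\|h\|^2\le\Lambda(h)\le\tfrac12e^{2M\|h\|}\|h\|^2 .
\end{equation}

\emph{A good event.} For a graph $G$, let $\Pi_G$ be the projection onto the vectors supported on its edges, orthogonal with respect to $\langle\cdot,\cdot\rangle$. Put $\rho=n^{-2/5}$. We claim that, with probability at least $1-1/d$,
\begin{equation}\label{eq:good}
\|z\|\le\rho/8\qquad\text{and}\qquad n\|(\Pi_G-\Pi_{G^*})z\|^2\le\tfrac k2\log n
\end{equation}
for every $k\ge1$ and every $G$ obtained by adding $k$ edges to $G^*$.

Since $\E\|z\|^2=D/n$, the first inequality fails with probability at most $64Dn^{-1/5}$. If $\|h\|=1$ and $0\le b\le\sqrt n/(2M)$, then \eqref{eq:quad} and Chernoff's bound give
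\[
\Pr(\sqrt n\langle h,z\rangle\ge b)\le\exp\Big(-\frac{b^2}2+n\Lambda\Big(\frac{bh}{2\sqrt n}\Big)\Big)\le e^{-b^2/4}.
\]
The range of $\Pi_G-\Pi_{G^*}$ has dimension $k$, so its unit sphere has a $1/2$-net with at most $5^k$ points. The norm of the projection of $z$ is at most twice its largest inner product with a net point. Taking $b^2=(k/8)\log n$, the second inequality fails for a given $G$ with probability at most $(5n^{-1/32})^k$. There are at most $D^k$ such graphs. The total failure probability is thus at most
\[
64Dn^{-1/5}+\sum_{k\ge1}(5Dn^{-1/32})^k\le1/d .
\]

\emph{The integrals.} Assume \eqref{eq:good}. On the ball $\|h\|\le\rho$, inequality \eqref{eq:quad} gives
\[
\big|\ell(h)-n\langle h,z\rangle+\tfrac n2\|h\|^2\big|\le2Mn\rho^3\le1 .
\]
Hence $\ell(h)\le-n\rho^2/4$ on the boundary of the ball. By concavity and $\ell(0)=0$, the same bound holds outside the ball. Put $\varepsilon=e^{-n\rho^2/4}=e^{-n^{1/5}/4}$.

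Let $J_G=p(\x\mid G)/p_{\theta^*}(\x)$. Let $\Sigma_G$ be the principal submatrix of $\Sigma$ on the edge set $E$ of $G$, and define the Gaussian integral
\[
K_G=6^{-|E|}\int_{\mathbb R^E}e^{n\langle h,z\rangle-n\|h\|^2/2}\,dh
=\Big(\frac{\sqrt{2\pi}}{6\sqrt n}\Big)^{|E|}\frac{e^{n\|\Pi_Gz\|^2/2}}{\sqrt{\det\Sigma_G}} .
\]
On the ball, $|h|_1\le M\rho<1/5$. If $G$ omits a true edge, all its parameter values therefore lie outside the ball, and $J_G\le\varepsilon$. If $G$ contains $G^*$, splitting the integral gives $J_G\le eK_G+\varepsilon$.

For $G=G^*$, the part of the ball in $\mathbb R^E$, shifted by $\theta^*$, lies in the support of the prior. The Gaussian law in $K_{G^*}$ has a center of norm at most $\rho/8$ and a mean squared distance at most $D/n$ from that center. It therefore gives the ball mass at least $1/2$, and $J_{G^*}\ge K_{G^*}/(2e)$. Hadamard's inequality gives $\det\Sigma_{G^*}\le1$, so $K_{G^*}\ge(6\sqrt n)^{-D}$.

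\emph{Comparison.} Suppose that $G$ adds $k\ge1$ edges to $G^*$. The Schur complement of $\Sigma_{G^*}$ in $\Sigma_G$ has eigenvalues at least $M^{-2}$, so $\det\Sigma_G\ge M^{-2k}\det\Sigma_{G^*}$. Together with \eqref{eq:good}, this gives $K_G/K_{G^*}\le(Mn^{-1/4})^k$. For every $G\ne G^*$ we conclude that
\[
\frac{J_G}{J_{G^*}}\le2e\Big(eMn^{-1/4}+(6\sqrt n)^De^{-n^{1/5}/4}\Big)<1 . \qedhere
\]
\end{proof}

\section*{Appendix C.}
\begin{proof}[Proof of Theorem~\ref{thm:mpl}]
Write the two graphs being compared as $G^-$ and $G^+=G^-+\{i,j\}$. For $k\in\{i,j\}$, let $S_k$ be the blanket of $k$ in $G^-$ and let $U_k=S_k\cup\{i,j\}$. Put $q=2^{|S_i|}+2^{|S_j|}\le2^{m+2}$. All implied constants below are absolute.

Given the other variables, a node of degree $g$ takes each value with probability at least $e^{-4g}/2$. The set $U_k$ has at most $m+3$ nodes, of which at most two are hubs. By the chain rule, every outcome of $X_{U_k}$ has probability at least $\beta=e^{-50m}$. By Chebyshev's inequality, all empirical frequencies on $U_i$ and $U_j$ are within $n^{-1/3}$ of their probabilities, except with probability at most $2n^{-1/3}$. We work on this event and choose $C$ so large that $n^{-1/3}\le\beta^2/8$.

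Uniformly for $y\ge1$ and $0\le\alpha\le1$, Stirling's formula gives
\[
\log\Gamma(y+\alpha)=(y+\alpha-\tfrac12)\log y-y+O(1).
\]
All relevant counts lie between $n\beta/2$ and $n$, and the hyperparameters satisfy $e^{-O(m)}\le\alpha_k\le1/2$. A blanket configuration with counts $a,b$ therefore contributes
\[
a\log\frac a{a+b}+b\log\frac b{a+b}-\frac12\log n+O(m)
\]
to the logarithm of \eqref{eq:mpl}. Let $\hat I_k$ be the empirical mutual information of $X_i$ and $X_j$ given $X_{S_k}$. Summing over configurations,
\begin{equation}\label{eq:ratio}
\log\frac{\hat p(\x\mid G^+)}{\hat p(\x\mid G^-)}=n(\hat I_i+\hat I_j)-\frac q2\log n+O(mq).
\end{equation}

Suppose that $G^*=G^-$. The true conditional law of $X_k$ then belongs to the smaller local model. Hence $\hat I_k$ is at most the Kullback--Leibler divergence of the empirical law on $U_k$ from the true law. Bounding this by the chi-square divergence gives $\E\,n\hat I_k\le2^{|U_k|}$. By Markov's inequality, $n(\hat I_i+\hat I_j)\le40q$ with probability at least $0.9$. Then \eqref{eq:ratio} is negative when $\log n\ge Cm$ and $C$ is large.

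Suppose that $G^*=G^+$. Fix an outcome of $X_{S_i}$, and consider the $2\times2$ table of its joint probabilities with the values of $(X_i,X_j)$. The odds ratio is $e^{4\theta_{ij}}>2$, so the determinant is at least $\beta^2$. The determinant $\Delta$ of the empirical table is thus at least $\beta^2-4n^{-1/3}\ge\beta^2/2$. If the empirical table has total mass $\pi\le1$, its normalized version is at $L^1$ distance $4\Delta/\pi^2$ from the product of its marginals. Pinsker's inequality gives $\hat I_i\ge8\Delta^2\ge2\beta^4$. Hence \eqref{eq:ratio} is positive for all $n\ge e^{Cm}$ when $C$ is large.

In both cases the comparison is correct with probability at least $0.9-2n^{-1/3}\ge3/4$.
\end{proof}

\section*{Appendix D.}
This appendix treats the results of Section 5, in which the distribution is fixed and $n\to\infty$. If $\hat Q$ is the empirical law of a sample from a distribution $Q$ with $K$ outcomes, the method of types gives $\Pr\{n\KL(\hat Q\|Q)>y\}\le(n+1)^Ke^{-y}$ \citep[Chapter 11]{Cover2006}. By the Borel--Cantelli lemma,
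\begin{equation}\label{eq:types}
n\KL(\hat Q\,\|\,Q)=O(\log n)\quad\text{almost surely.}
\end{equation}
Also, by Stirling's formula, the term of the log-MPL for a node $j$ with blanket $S$ equals
\begin{equation}\label{eq:ent}
-n\hat H(X_j\mid X_S)+O(\log n),
\end{equation}
where $\hat H$ denotes empirical conditional entropy.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
We begin with the second part. If $S$ contains the true blanket of $j$, then $-n\hat H(X_j\mid X_S)$ exceeds the true conditional log-likelihood by an amount between $0$ and $n\KL(\hat Q\|Q)$. All such $S$ therefore have the same value of \eqref{eq:ent} up to $O(\log n)$. If $S$ omits a true neighbor $i$, faithfulness gives
\[
H(X_j\mid X_S)>H(X_j\mid X_{S\cup\{i\}})\ge H(X_j\mid X_{V\setminus\{j\}}),
\]
so $S$ loses an amount linear in $n$. Under the penalized score, a graph that omits a true edge thus loses order $n$, and a proper supergraph of $G^*$ loses order $\sqrt n$.

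In the first part, the distribution is proportional to $\prod_{j<d}\mathbf 1\{x_j\ge x_{j+1}\}$, so it is Markov to the path. Suppose that $i<k$ and that $S$ has no element in $\{i,\dots,k\}$. One outcome of $X_S$ is then compatible with all of $T=i-1,\dots,k$. Given this outcome, $(X_i,X_k)$ can equal $(0,0)$ and $(1,1)$ but not $(0,1)$. The two variables are therefore dependent given $X_S$, which proves faithfulness.

As above, a blanket that omits a path neighbor of $j$ loses order $n$. Let $S$ contain the path neighbors and have size $k$. Then $X_S$ has $k+1$ possible outcomes. One is the event $T\in\{j-1,j\}$, and each of the other $k$ determines $X_j$. Put $\alpha=N2^{-k-1}$. The first outcome contributes a fit term that does not depend on $S$, plus $-\frac12\log n+O(1)$. Each of the others has a count $y$ of order $n$ and contributes
\[
\log\Gamma(y+\alpha)-\log\Gamma(y+2\alpha)+O(1)=-\alpha\log n+O(1).
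\]
The local score therefore depends on $S$ only through $-Nk2^{-k-1}\log n+O(1)$. For $d\ge4$, the function $k2^{-k-1}$ has its unique minimum on $\{1,\dots,d-1\}$ at $k=d-1$. Eventually every node strictly prefers the full blanket, and the complete graph is the unique maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
The graph $F_0$ consists of nodes $u,v,c$, four paths $(a_i)$, $(a'_i)$, $(b_i)$, $(b'_i)$ with $i=1,\dots,R$, and the edges of the four triangles
\[
\{u,a_1,a'_1\},\qquad\{c,a_R,a'_R\},\qquad\{c,b_R,b'_R\},\qquad\{v,b_1,b'_1\}.
\]
Let $F_1=F_0+\{u,v\}$. Both graphs have maximum degree four, and $c$ is at distance $R+1$ from $\{u,v\}$. Call $u$ and the nodes $a_i,a'_i$ the left part, and $v$ and the nodes $b_i,b'_i$ the right part.

Set $X_j=(Y_j,Z_j)\in\{-1,1\}^2$ with $Y$ independent of $Z$. Under both distributions, $Z$ is the Ising network on $F_0$ with unit couplings. The vector $Y$ is constant along each of the four paths and satisfies $Y_u=Y_{a_1}Y_{a'_1}$ and $Y_v=Y_{b_1}Y_{b'_1}$. Subject to these constraints, its probabilities are proportional to
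\[
\big(1+\tfrac12y_cy_{a_R}y_{a'_R}\big)\big(1+\tfrac12y_cy_{b_R}y_{b'_R}\big)\ \text{ under }Q_0,
\qquad 1+\tfrac14y_uy_v\ \text{ under }Q_1 .
\]
Thus $Q_b$ factorizes over the cliques of $F_b$. Averaging the first expression over $y_c$ gives the second. The variables other than $X_c$ therefore have the same joint law under $Q_0$ and $Q_1$, which proves the inequality for $R$-local scores.

Next we identify the sparsest graphs. Since $Y$ and $Z$ are independent, a conditional independence for $X$ implies the same statement for $Y$ and for $Z$. Because of $Z$, every graph to which $Q_0$ or $Q_1$ is Markov contains $F_0$. This settles the case of $Q_0$.

For $Q_1$, consider a graph other than $F_1$ that adds at most one edge to $F_0$. If no edge joins the two parts, put $S=\{c\}$. Otherwise the new edge has an endpoint $i\notin\{u,v\}$, and we put $S=\{c,i\}$. In either case $S$ separates $u$ from $v$. Under $Q_1$, however, $Y_S$ is independent of $(Y_u,Y_v)$, and $Y_u,Y_v$ have correlation $1/4$. Hence $Q_1$ is not Markov to this graph, and $F_1$ is its unique sparsest graph.

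Finally, up to a term that does not depend on $G$, the penalized log-likelihood equals
\[
-n\inf_{Q'}\KL(\hat Q\,\|\,Q')-\sqrt n\,|E|,
\]
where $Q'$ ranges over the distributions that factorize over $G$. For $G=F_b$, the first term is $O(\log n)$ by \eqref{eq:types}. Any other graph to which $Q_b$ is Markov has more edges and loses at least $\sqrt n-O(\log n)$. For each remaining graph, the distributions Markov to it form a closed set that excludes $Q_b$ and contains all the $Q'$. By Pinsker's inequality, such a graph eventually loses an amount linear in $n$.
\end{proof}

\end{document}
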